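# Entanglement changes the second-order rate of classical channel interconversion and makes it uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett *et al.* [IEEE Trans. Inf. Theory (2002)] proved that one classical channel can be converted into another at the ratio of their capacities. Shared randomness, entanglement and non-signaling correlations give the same rate, and Oufkir, Yao and Berta showed that they also give the same strong converse exponent. We prove that at second order, under the total variation distance, all three resources differ. There are finite classical channels $W,T$ for which entanglement converts $n$ uses of $W$ into $n$ uses of $T$ exactly, whereas shared randomness must give up $\Omega(\sqrt{n\log(1/\varepsilon)})$ uses at any small fixed error $\varepsilon$. For the conversion of an erasure channel into a binary symmetric channel, entanglement is strictly weaker than non-signaling assistance at every fixed error. Finally, at every fixed rational error, no algorithm computes the entanglement-assisted second-order coefficient from the two channel matrices. The proofs combine a second-order converse for quantum decoders, based on Frenkel's integral formula for the relative entropy, with an encoding of nonlocal games into pairs of channels.

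## 1 Overview

**Introduction.** Channel interconversion is the task of simulating many uses of a target channel $T$ with $n$ uses of a resource channel $W$. Sender and receiver may be assisted by shared randomness (SR), entanglement (EA) or non-signaling correlations (NS). For classical channels this choice often makes no difference. All three give the rate $C(W)/C(T)$ [1] and the same strong converse exponent [2]. When one channel is noiseless, the task is coding or simulation, and they also give the same second-order term [4, 5, 6].

The small deviation regime for two noisy channels was left open in [2]. Oufkir and Berta [3] then found a Gaussian formula for NS assistance and showed that SR can fall short of it. They left the position of entanglement open. It could have agreed with SR, agreed with NS, or obeyed a third computable formula. We rule out all three possibilities.

**Overview of results.** Write the largest number of target uses obtainable with assistance $\mathcal A$ and total variation error $\varepsilon\in(0,1)$ as
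$$
\frac{nC(W)+d\sqrt n}{C(T)},
$$
and let $\overline d^{\mathcal A}_\varepsilon$ be the upper limit of $d$ as $n\to\infty$. Entanglement is finite-dimensional, with no bound on the dimension.

Our main result (Theorem 6) assigns to every nonlocal game two channels with equal capacities and equal dispersions. For this pair $d^{\rm NS}_\varepsilon>0$. Let $\mathcal A\in\{\mathrm{SR},\mathrm{EA}\}$. If the game has a perfect $\mathcal A$-strategy, in the sense of Section 2, then assistance $\mathcal A$ converts the channels exactly and attains $d^{\rm NS}_\varepsilon$. If the $\mathcal A$-value of the game is below one, then for some $\gamma>0$,
$$
\overline d^{\mathcal A}_\varepsilon<d^{\rm NS}_\varepsilon\quad\text{for all }\varepsilon,
\qquad
\overline d^{\mathcal A}_\varepsilon\le-\gamma\sqrt{\log(1/\varepsilon)}\quad\text{for small }\varepsilon .
$$

The magic square game therefore separates SR from EA. The games of $\mathrm{MIP}^*=\mathrm{RE}$ [15] show that the EA coefficient is uncomputable. The same converse separates EA from NS for the example left open in [3] (Theorem 3). Table 1 collects these statements. We do not evaluate the gaps.

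| Conversion | Shared randomness | Entanglement |
|---|---|---|
| Magic square pair | below NS | equal to NS |
| Erasure to binary symmetric channel | below NS | below NS |
| Pair built from a Turing machine | – | equal to NS if and only if the machine halts |

*Table 1. Second-order coefficients compared with the NS coefficient, at every fixed error.*

**Technical challenges.** A converse that separates EA from NS has to compare the behavior of one encoder under two noise realizations. For classical decoders one can condition on success. Quantum decoders for different realizations need not commute, so there is no joint success event. Continuity of the entropy does not help, because it loses an amount proportional to $n$ times the error, while the effect has order $\sqrt n$.

To separate SR from EA, a Bell inequality must remain relevant under arbitrary block codes. This is a real obstacle, since block codes remove the advantage of entanglement for coding and for simulation, at both first and second order.

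**Technical contributions.** A protocol that attains the NS coefficient must exploit fluctuations of the noise: when the resource delivers $t\sqrt n$ additional nats, almost all of them must reach the simulated output. We turn this into a lower bound on a conditional von Neumann mutual information. The tool is Frenkel's formula [9, 10], which writes the relative entropy as an integral of hockey-stick divergences. For two nested observations, the difference of the integrands is nonnegative everywhere. We may thus discard everything outside a window of width $O(\sqrt n)$, and no continuity bound is needed.

Strong subadditivity then gives two single-letter inequalities for an auxiliary system $U$, which is classical under SR and quantum under EA. Our channels are designed so that any $U$ satisfying these inequalities yields a winning strategy for a prescribed game.

**Related results.** The closest result is the separation of SR from NS in [3]. It concerns a dispersion-matched pair of an erasure channel and a binary symmetric channel at sufficiently small error. Theorem 3 covers entanglement, all nontrivial noise parameters and all errors.

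Comparing two empirical channels through a noisy copy of the source is an idea of Kochman, Ordentlich and Polyanskiy [7], who build on Reznic, Feder and Zamir [8]. It is also used in [3]. The operator splitting in Appendix B is of the kind used by Berta and Cheng [11].

Nonlocal games are known to give advantages in zero-error communication [12, 13] and for multiple access channels [18]. Our channels use a two-label version of Feige's partition systems [14], decoded in the manner of [12].

**Outline.** Sections 2 and 3 fix notation and define the problem. Section 4 proves the general converse and applies it to erasure channels. Section 5 treats the channels built from games. Two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

**Classical setting.** Alphabets are finite, logarithms are natural, and $\Phi$ is the standard normal distribution function. Given a channel $T$ and an input law $P_S$ with output law $Q$, the information density is
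$$
\imath(s,z)=\log\frac{T(z|s)}{Q(z)} .
$$
For strings it is summed over the letters.

We call $T$ *two-level* if there is an input law $P_S$ such that $Q$ has full support and, for every input $s$ and $Z\sim T(\cdot|s)$,
$$
\imath(s,Z)=\begin{cases}\mu_T+\lambda_T&\text{with probability }\pi_T,\\ \mu_T&\text{otherwise,}\end{cases}
$$
where $\lambda_T>0$ and $0<\pi_T<1$. The capacity is then $C(T)=\mu_T+\pi_T\lambda_T>0$. Every capacity-achieving input has the same dispersion $V(T)=\lambda_T^2\pi_T(1-\pi_T)$. Binary symmetric channels with crossover probability in $(0,1/2)$ are two-level.

A two-level channel $W$ is *flagged* if its output has the form $(\theta,Y_\theta)$, where:

- the flag $\theta\in\{0,1\}$ is independent of the input;
- the information density equals $\mu_W+\theta\lambda_W$;
- $Y_0$ can be generated as a function of $Y_1$.

Erasure channels with erasure probability in $(0,1)$ are flagged.

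**Classical-quantum setting.** Hilbert spaces are finite-dimensional. We write $H$, $I$ and $D$ for von Neumann entropy, mutual information and relative entropy, and $E_g(\rho\|\sigma)=\operatorname{Tr}(\rho-g\sigma)_+$. Let $W$ be flagged, and let $\rho_{XU}$ be a state in which $X$ is a classical input of $W$. We put
$$
I_\theta=I(X;Y_\theta|U),\qquad\theta\in\{0,1\}.
$$
Besides strong subadditivity, Pinsker's inequality and the gentle measurement lemma, we use the following known facts.

**Proposition 1.**

(i) *Integral formula* [9, 10]. Each $E_g$ is nonincreasing under channels, and
$$
D(\rho\|\sigma)=\int_0^\infty\Big(E_{e^u}(\rho\|\sigma)+e^{-u}E_{e^u}(\sigma\|\rho)\Big)\,du .
$$

(ii) *Guessing* [17]. A classical variable $b$ can be guessed from a system $U$ with probability at least $e^{-H(b|U)}$.

(iii) *Steering*, a consequence of Uhlmann's theorem [17]. Let $\tau_a\ge0$ and $\|\sum_a\tau_a-\rho\|_1\le\eta$ for a state $\rho$. Some measurement on the purifying system of $\rho$ prepares subnormalized states $\tau'_a$ with $\sum_a\|\tau'_a-\tau_a\|_1=O(\sqrt\eta)$, uniformly in the dimension.

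### 2.2 Nonlocal games

A game $G$ has disjoint question sets for two players, a common answer set $\mathcal O$ with $|\mathcal O|\ge2$, a distribution on question pairs, and a winning rule. A *losing pair* is a set $\{(q,a),(q',a')\}$ such that $(q,q')$ is asked with positive probability and the answers $(a,a')$ lose. Let $\omega^{\rm SR}(G)$ and $\omega^{\rm EA}(G)$ be the suprema of the classical and entangled winning probabilities.

A *perfect EA-strategy* is a family of projective measurements $\{P_{(q,a)}\}_{a\in\mathcal O}$ on one finite-dimensional space, one for each question, with $P_vP_{v'}=0$ for every losing pair $\{v,v'\}$. Up to transposing one player's operators, this is a projective strategy that always wins on a maximally entangled state. A *perfect SR-strategy* is the case of dimension one. We use two results.

- The magic square game [16] has a perfect EA-strategy of dimension four, and $\omega^{\rm SR}<1$.
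- There is a computable map from Turing machines to games such that the game has a perfect EA-strategy if the machine halts, and $\omega^{\rm EA}\le1/2$ otherwise [15]. The perfect strategies in [15] are projective and consistent. Restricting their operators to the support of the shared state gives the form above.

## 3 Problem formulation

Let $W:\mathcal X\to\mathcal Y$ and $T:\mathcal S\to\mathcal Z$ be classical channels. In an EA protocol the sender receives $s\in\mathcal S^m$, measures her share of an entangled state, and sends the outcome in $\mathcal X^n$ through $W^{\times n}$. The receiver measures his share $B$, depending on the channel output, and returns $z\in\mathcal Z^m$. In an SR protocol the shared state is classical. In an NS protocol the two measurements are replaced by a non-signaling box.

The *error* is the maximum over $s$ of the total variation distance between the law of the output and $T^{\times m}(\cdot|s)$. Let $m^{\mathcal A}(n,\varepsilon)$ be the largest $m$ for which the infimum of the error over $\mathcal A$-protocols is at most $\varepsilon$. Any smaller $m$ is then also attainable, by discarding outputs. Define
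$$
\overline d^{\mathcal A}_\varepsilon=\limsup_{n\to\infty}\frac{m^{\mathcal A}(n,\varepsilon)\,C(T)-nC(W)}{\sqrt n},
$$
and define $\underline d^{\mathcal A}_\varepsilon$ with the lower limit. We write $d^{\mathcal A}_\varepsilon$ when the two agree.

Suppose both channels have positive capacity and a single, positive dispersion, as two-level channels do. Put
$$
\sigma_W^2=V(W),\qquad\sigma_T^2=V(T)\,C(W)/C(T).
$$
By [3, Theorem 1.1 and Eq. (4)], $d^{\rm NS}_\varepsilon$ exists and is the solution $d$ of
$$
\sup_{\xi\in\mathbb R}\left\{\Phi\Big(\frac{\xi}{\sigma_W}\Big)-\Phi\Big(\frac{\xi-d}{\sigma_T}\Big)\right\}=\varepsilon. \tag{1}
$$
If $\sigma_W=\sigma_T$, this gives $d^{\rm NS}_\varepsilon=2\sigma_W\Phi^{-1}\big(\frac{1+\varepsilon}2\big)>0$.

## 4 Two-level channels

Let $T$ be two-level with input law $P_S$. Our converse depends on an auxiliary channel $K$ that produces a variable $R$ from the target input $S$. Under the law $P_S(s)K(r|s)T(z|s)$, put
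$$
\jmath(r,z)=\log\frac{P(z|r)}{Q(z)},\qquad I_K=I(R;Z).
$$
Suppose that, whenever $P_S(s)T(z|s)>0$, the law of $\jmath(R,z)$ for $R\sim K(\cdot|s)$ depends only on $\imath(s,z)$. Since $\imath$ takes two values, the mean of this law has the form
$$
I_K+\kappa\,\big(\imath(s,z)-C(T)\big). \tag{2}
$$
We call such a $K$ *admissible* if $0\le\kappa\le1$ and $f:=1-I_K/C(T)>0$. Informally, $R$ leaves a fraction $f$ of the mean information unexplained, and a fraction $1-\kappa$ of its fluctuation.

**Theorem 2.** *Let $W$ be flagged, $T$ two-level, $K$ admissible and $\mathcal A\in\{\mathrm{SR},\mathrm{EA}\}$. Suppose that for some $\eta>0$ no state $\rho_{XU}$, with $U$ classical if $\mathcal A=\mathrm{SR}$, satisfies both*
$$
I_1-I_0\ge(1-\kappa)\lambda_W-\eta,\qquad
\pi_WI_1+(1-\pi_W)I_0\le fC(W)+\eta. \tag{3}
$$
*Then $\overline d^{\mathcal A}_\varepsilon<d^{\rm NS}_\varepsilon$ for every $\varepsilon\in(0,1)$. If moreover $\sigma_W=\sigma_T$, there is $\gamma>0$ such that $\overline d^{\mathcal A}_\varepsilon\le-\gamma\sqrt{\log(1/\varepsilon)}$ for all sufficiently small $\varepsilon$.*

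**Theorem 3.** *Let $W$ be an erasure channel with at least two inputs and erasure probability in $(0,1)$. Let $T$ be a binary symmetric channel with crossover probability in $(0,1/2)$. Then $\overline d^{\rm EA}_\varepsilon<d^{\rm NS}_\varepsilon$ for every $\varepsilon\in(0,1)$.*

### 4.1 Converse

Consider protocols along a sequence $n\to\infty$ such that
$$
\frac{mC(T)-nC(W)}{\sqrt n}\to d,\qquad\text{error}\le\varepsilon+o(1). \tag{4}
$$
Feed them $S\sim P_S^{\times m}$, and let $Z$ be the output. Let $N$ be the number of flags equal to one. The information density of the resource is $a_N=n\mu_W+N\lambda_W$. The part that does not reach the output is measured by
$$
\Delta=\frac{a_N-\imath(S,Z)}{\sqrt n}\in(-\infty,\infty].
$$

Let $0<\delta\le1/3$. We call the sequence *$\delta$-resonant* if there are $t>0$ and, for all large $n$, integers $N_0<N_1$ of the form $\pi_Wn+O(\sqrt n)$ such that, with $h=(1+t)/\delta$,
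$$
t\le\frac{(N_1-N_0)\lambda_W}{\sqrt n}\le3t,\qquad
\mathbb E\big[\min(|\Delta|,h)\,\big|\,N=N_i\big]\le\delta t\quad(i=0,1). \tag{5}
$$

**Lemma 4.** *A sequence of EA protocols satisfying (4) has a $\delta$-resonant subsequence in each of the following cases:*

*(a) $d=d^{\rm NS}_\varepsilon$;*

*(b) $\sigma_W=\sigma_T$, $d=-\frac12\delta\sigma_W\sqrt{\log(1/\varepsilon)}$, and $\varepsilon$ is small enough in terms of $\delta$ and the channels.*

The proof is in Appendix A. The next lemma compares two decoders without measuring them jointly. It is a one-shot statement, valid for any $P_S,K,T$ with $Q$ of full support, and is proved in Appendix B. We set $\imath-\jmath=-\infty$ when $\imath=-\infty$.

**Lemma 5.** *Let $F'$ be a quantum system whose state depends on $(S,R)$ only through $S$. Let $F$ be its image under a fixed channel. Suppose the states of $F$ satisfy $\rho_s\le e^a\tau$ for one state $\tau$ and all $s$. Let $Z$ and $Z'$ be outcomes of arbitrary measurements on $F$ and $F'$, respectively. Then for $w>0$ and $0\le u_1<u_2$,*
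$$
\begin{aligned}
I(S;F'|R)-I(S;F|R)\ge\int_{u_1}^{u_2}\Big(&\Pr[\imath(S,Z')-\jmath(R,Z')>u+w]\\
&-\Pr[a-\jmath(R,Z)>u-2w]-6e^{-w/2}\Big)\,du .
\end{aligned}
$$

*Proof of Theorem 2.* We show that a $\delta$-resonant sequence yields a state satisfying (3) with $\eta=O(\delta)$, where the implied constant depends only on $W,T,K$. This suffices. Indeed, fix $\delta$ small enough to contradict the hypothesis, and put $\gamma=\delta\sigma_W/2$. If either conclusion failed, we would obtain a sequence as in case (a) or (b) of Lemma 4, after shortening the target if necessary.

**Step 1: two nested observations.** Put $k=N_1-N_0$ and $a=a_{N_0}$. Reorder the channel inputs by a uniformly random permutation and call the result $X_1,\dots,X_n$. Include the permutation in the receiver's system $B$.

Fix a flag string with $N_0$ ones whose last $k$ entries are zero, and let $Y$ be the corresponding channel output. Let $Y'$ be the output when the last $k$ flags are changed to one. We couple them so that $Y$ is a function of $Y'$. The protocol conditioned on $N=N_0$ produces its output by a measurement on $YB$. Conditioned on $N=N_1$, it does so by a measurement on $Y'B$.

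Generate $R$ from $S$ by $K^{\times m}$. Let $Q_Y$ be the product reference law for the flags of $Y$. The marginal $\rho_B$ does not depend on $s$, and $\Pr[Y=y|X^n=x^n]\le e^aQ_Y(y)$. Hence
$$
\rho_{YB|s}\le e^a\tau,\qquad\tau=Q_Y\otimes\rho_B. \tag{6}
$$

**Step 2: the increment is large.** When $\imath(S,Z)>-\infty$, use (2) to write
$$
\jmath(R,Z)=mI_K+\kappa\big(\imath(S,Z)-mC(T)\big)+\sqrt n\,\zeta. \tag{7}
$$
Given $(S,Z)$, the variable $\sqrt n\,\zeta$ is a sum of independent, bounded, centered terms, each having one of two laws. If $N\in\{N_0,N_1\}$ and $|\Delta|\le h$, the fraction of letters at the upper level is $\pi_T+O(n^{-1/2})$. On this event the conditional law of $\zeta$ therefore converges, uniformly in $(S,Z)$, to that of a centered Gaussian $\zeta_\infty$. Its variance may be zero and depends only on $W,T,K$.

Put
$$
u_0=a-mI_K-\kappa\big(a-mC(T)\big)=nfC(W)+O(\sqrt n),\qquad x_n=\frac{k\lambda_W}{\sqrt n}\in[t,3t].
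$$
For finite $\Delta$, equation (7) gives
$$
\begin{aligned}
J&:=\frac{a-\jmath-u_0}{\sqrt n}=\kappa\Delta-\zeta&&\text{when }N=N_0,\\
J'&:=\frac{\imath-\jmath-u_0}{\sqrt n}=(1-\kappa)(x_n-\Delta)-\zeta&&\text{when }N=N_1 .
\end{aligned}
$$

Apply Lemma 5 with $F=YB$, $F'=Y'B$, $w=\log n$ and $u_{1,2}=u_0\mp h\sqrt n$. Here $u_1\ge0$ for large $n$ because $f>0$. Let $\varphi(x)=\max(-h,\min(x,h))$, so that $\int_{-h}^h\Pr[J>x]\,dx=h+\mathbb E\varphi(J)$. We obtain
$$
\frac1{\sqrt n}I(S;Y'|YRB)\ge\mathbb E\varphi(J')-\mathbb E\varphi(J)-o(1).
$$

The function $\varphi$ is $1$-Lipschitz and bounded by $h$. Split each expectation according to whether $|\Delta|\le h$. By (5), the two expectations are within $2\delta t+o(1)$ of $\mathbb E\varphi((1-\kappa)x_n+\zeta_\infty)$ and $\mathbb E\varphi(\zeta_\infty)$, respectively. Since $h-3t\ge1/\delta$, their difference is at least
$$
(1-\kappa)\,x_n\Pr\big[|\zeta_\infty|\le1/\delta\big]-4\delta t-o(1).
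$$
Dividing by $k/\sqrt n=x_n/\lambda_W$ and using Chebyshev's inequality gives
$$
\frac1kI(S;Y'|YRB)\ge(1-\kappa)\lambda_W-O(\delta)-o(1). \tag{8}
$$

**Step 3: the total is small.** The information density of $Y$ given $X^n$ equals $a$, and $\rho_{RB}=\rho_R\otimes\rho_B$. Thus
$$
I(X^n;Y|RB)=a-D(\rho_{RYB}\|\rho_R\otimes\tau).
$$
Run the decoder and test whether $\jmath(R,Z)\ge mI_K-n^{2/3}$. By (5), $\Pr[|\Delta|>h\mid N=N_0]\le\delta^2$. So by (7) the test accepts $\rho_{RYB}$ with probability at least $1-\delta^2-o(1)$. It accepts $\rho_R\otimes\tau$ with probability at most $\exp(-mI_K+n^{2/3})$, because $\mathbb E_Re^{\jmath(R,z)}=1$ for each $z$. By data processing the relative entropy is at least $(1-\delta^2)mI_K-o(n)$, and hence
$$
\frac1nI(X^n;Y|RB)\le fC(W)+O(\delta^2)+o(1). \tag{9}
$$

**Step 4: a single letter.** Take
$$
X=X_n,\qquad U=(R,B,Y_1,\dots,Y_{n-k}).
$$
For an SR protoc, $U$ is classical. Permuting the indices of the $X_l$ only relabels the permutation stored in $B$. Entropies conditioned on $RB$ are therefore invariant under such permutations.

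Further conditioning cannot increase the mutual information between one channel input and its output: the output entropy decreases by strong subadditivity, and the noise entropy stays the same. So, if position $l\le n-k$ has flag $\theta$,
$$
I(X^n;Y_l|Y_1\dots Y_{l-1}RB)\ge I_\theta .
$$
The chain rule gives
$$
N_0I_1+(n-N_1)I_0\le I(X^n;Y|RB).
$$
Likewise, data processing and strong subadditivity give
$$
I(S;Y'|YRB)\le I(X^n;Y'|YRB)\le\sum_{l>n-k}I(X_l;Y'_l|Y_lU)=k\,(I_1-I_0).
$$
Together with (8) and (9), these prove (3) with $\eta=O(\delta)$ for large $n$. ∎

### 4.2 Erasure channels

*Proof of Theorem 3.* Use the alphabet $\{\pm1\}$ and a uniform input. Let $T$ have correlation $\beta=\mathbb E[SZ]\in(0,1)$, and let $K$ be binary symmetric with correlation $1/2$. Then $\jmath(r,z)=\log(1+\beta rz/2)$.

The capacity of a binary symmetric channel with correlation $x$ is
$$
g(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},\qquad g'(x)=\operatorname{artanh}x .
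$$
We have $\lambda_T=2g'(\beta)$, and the two conditional means of $\jmath$ differ by $g'(\beta/2)$. The series has positive coefficients, so $xg'(x)/g(x)$ is strictly increasing. It follows that
$$
0<\kappa=\frac{(\beta/2)\,g'(\beta/2)}{\beta\,g'(\beta)}<\frac{g(\beta/2)}{g(\beta)}=1-f<1 .
$$
In particular, $K$ is admissible.

For an erasure channel, $I_0=0$ and $C(W)=\pi_W\lambda_W$. So (3) requires
$$
(1-\kappa)\lambda_W-\eta\le I_1\le f\lambda_W+\eta/\pi_W .
$$
This is impossible for small $\eta$, and Theorem 2 applies. ∎

## 5 Channels from nonlocal games

**Theorem 6.** *From every nonlocal game $G$ one can construct, in polynomial time, classical channels $W_G,T_G$ with rational entries, equal positive capacities and equal positive dispersions, such that the following holds for $\mathcal A\in\{\mathrm{SR},\mathrm{EA}\}$.*

*(i) If $\omega^{\mathcal A}(G)<1$, then $\overline d^{\mathcal A}_\varepsilon<d^{\rm NS}_\varepsilon$ for every $\varepsilon\in(0,1)$. Moreover, for some $\gamma>0$, $\overline d^{\mathcal A}_\varepsilon\le-\gamma\sqrt{\log(1/\varepsilon)}$ for all sufficiently small $\varepsilon$.*

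*(ii) If $G$ has a perfect $\mathcal A$-strategy, then an $\mathcal A$-protocol converts one use of $W_G$ exactly into one use of $T_G$, and $d^{\mathcal A}_\varepsilon=d^{\rm NS}_\varepsilon$ for every $\varepsilon\in(0,1)$.*

**Constraints.** Call each question–answer pair $v=(q,a)$ a *variable*. A *constraint* $u$ is a set of variables together with a set of allowed assignments $\alpha\in\{0,1\}^u$. There are two kinds.

- Each question $q$ gives a constraint on $\{(q,a):a\in\mathcal O\}$, also denoted $q$. It requires exactly one variable to equal one.
- Each losing pair gives a constraint requiring at most one of its two variables to equal one.

Let $M\ge2$ be the number of constraints. Let $P(u,v)$ be the law of a uniform constraint $u$ and a uniform variable $v\in u$.

**Lists.** A *symbol* is a triple $x=(u,\alpha,c)$ consisting of a constraint, an allowed assignment and a bit. It generates a bit $b$ and a *list* $L=(v,u_0,u_1)$ as follows:
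$$
v\sim P(\cdot|u),\qquad b=\alpha_v\oplus c,\qquad u_b=u,\qquad u_{1-b}\sim P(\cdot|v).
$$
Thus the list contains the true constraint at position $b$ and a decoy at the other position. Bayes' rule gives
$$
\Pr[L|x]=M\,Q(L)\,\mathbf 1\{u_b=u\},\qquad Q(L):=P(v)P(u_0|v)P(u_1|v). \tag{10}
$$

**The channels.** The input of $W_G$ is a pair of symbols $(x^1,x^2)$, which independently generate $(b^1,L^1)$ and $(b^2,L^2)$. The input of $T_G$ is $(u^1,c^1,u^2,c^2)$. Each channel draws a uniform flag $\theta$ and a uniform index $j\in\{1,2\}$. Writing $\bar j=3-j$, the outputs are as follows.

| | Always output | Also output if $\theta=1$ |
|---|---|---|
| $W_G$ | $\theta,\ j,\ b^j,\ L^j,\ c^{\bar j}$ | $L^{\bar j}$ |
| $T_G$ | $\theta,\ j,\ c^j,\ u^j,\ c^{\bar j}$ | $u^{\bar j}$ |

With uniform input, $T_G$ is two-level with $\mu=\log4M$, $\lambda=\log M$ and $\pi=1/2$.

For $W_G$, choose the two symbols independently. Take $u$ uniform, and $c$ uniform and independent of $(u,\alpha)$. Given $u$, let each variable of $u$ be the only nonzero entry of $\alpha$ with probability $1/|\mathcal O|$, and let $\alpha=0$ with the remaining probability. Then $\Pr[\alpha_v=1|u]$ does not depend on $u$. By (10), each of $(b,L)$ and $(c,L)$ is a uniform bit together with an independent list of law $Q$. The likelihood ratio is therefore $4M$ for $\theta=0$ and $4M^2$ for $\theta=1$.

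So $W_G$ is flagged, with the same parameters as $T_G$. Both channels have
$$
C=\log4M+\tfrac12\log M,\qquad V=\tfrac14(\log M)^2,
$$
and (1) gives
$$
d^{\rm NS}_\varepsilon=\log M\cdot\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big). \tag{11}
$$

### 5.1 Converse

We first show that an auxiliary system that locates the true constraint, while remaining independent of the list, can be used to win the game.

**Proposition 7.** *Consider a sequence of states of a random symbol $x$ and a system $U$. Generate $(b,L)$ from $x$, and suppose that*
$$
D(\rho_{LcU}\|Q\otimes\rho_{cU})\to0,\qquad H(b|LcU)\to0. \tag{12}
$$
*Then $\omega^{\rm EA}(G)=1$. If $U$ is classical, then $\omega^{\rm SR}(G)=1$.*

*Proof.* When $c=1$, swap the two entries of the list and flip $b$. This preserves $Q$ and both quantities in (12), so we may assume $b=\alpha_v$.

Put $\rho=\rho_{cU}$. For $v\in u$, let $\tau_{u,v,b}$ be $M$ times the subnormalized state of $cU$ on the event that the constraint is $u$ and $\alpha_v=b$. By (10), the state of $cU$ jointly with the value $(L,b)$ is $Q(L)\tau_{u_b,v,b}$. We write $\approx$ for differences that tend to zero in trace norm. The game is fixed, so only finitely many such errors are ever added.

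*The states of a variable do not depend on the constraint.* Pinsker's inequality gives
$$
\tau_{u,v,0}+\tau_{u',v,1}\approx\rho\qquad\text{whenever }v\in u\cap u'.
$$
For $v=(q,a)$ define $\tau_v=\tau_{q,v,1}$. For every constraint $u\ni v$ and every question $q$, it follows that
$$
\tau_{u,v,1}\approx\tau_v,\qquad\tau_{u,v,0}\approx\rho-\tau_v,\qquad\sum_a\tau_{(q,a)}\approx\rho. \tag{13}
$$

*Variables sharing a constraint have nearly orthogonal states.* Apply Proposition 1(ii) to the list $(v,q,q)$, where $v=(q,a)$. This gives a projector $\Pi_v$ with
$$
\operatorname{Tr}(1-\Pi_v)\tau_v\to0,\qquad\operatorname{Tr}\Pi_v(\rho-\tau_v)\to0 .
$$
If $v'\ne v$ lies in a constraint $u$ with $v$, then $\tau_{u,v',1}\le\tau_{u,v,0}$. Hence (13) gives
$$
\operatorname{Tr}\Pi_v\tau_{v'}\to0. \tag{14}
$$

*The strategy.* The players share a purification of $\rho$, with the second player holding $cU$. On question $q$, the first player steers to the ensemble $\{\tau_{(q,a)}\}_a$ and answers $a$. By (13) and Proposition 1(iii), she can do this with vanishing error.

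On question $q'$, the second player measures the projectors $\Pi_{(q',a')}$ in turn. He answers with the first one that accepts, or arbitrarily if none does. Let $\{\Lambda_{(q',a')}\}_{a'}$ be the resulting measurement. By (14) and gentle measurement, it identifies the members of the ensemble $\{\tau_{(q',a')}\}_{a'}$ with vanishing error.

Fix $v'=(q',a')$ and put $\Gamma=\Lambda_{v'}-\Pi_{v'}$. On the state $\tau_{(q',a'')}$, both $\Lambda_{v'}$ and $\Pi_{v'}$ approximate the constant $\mathbf 1\{a''=a'\}$ in mean square. Summing over $a''$ gives $\operatorname{Tr}\Gamma^2\rho\to0$. By (13), $\operatorname{Tr}\Gamma^2\tau_v\to0$ for every $v$. For a losing pair $\{v,v'\}$, the Cauchy–Schwarz inequality and (14) now give
$$
\operatorname{Tr}\Lambda_{v'}\tau_v=\operatorname{Tr}\Pi_{v'}\tau_v+o(1)\to0 .
$$
Every losing pair thus occurs with vanishing probability, so $\omega^{\rm EA}(G)=1$.

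If $U$ is classical, all operators can be taken diagonal. The players then share a sample of $\rho$, and the first player answers $a$ with probability proportional to the value of $\tau_{(q,a)}$ at that sample. ∎

*Proof of Theorem 6(i).* Let $K$ output $R=(c^1,c^2)$. Then $\jmath=\log4$ on all possible input–output pairs. So $K$ is admissible, with $\kappa=0$ and $fC=\frac32\log M$. Suppose that (3) has a solution for every $\eta>0$. Its two inequalities imply
$$
I_1-I_0\ge\log M-\eta,\qquad I_0\le\log M+\tfrac32\eta. \tag{15}
$$

Let $D_j$ and $H_j$ be the two quantities in (12) for the symbol $x^j$. By (10),
$$
I(X;L^j|c^jU)=\log M-D_j .
$$
Given $X$, the list $L^j$ is independent of $(b^{\bar j},L^{\bar j},U)$. Strong subadditivity therefore gives
$$
I_1-I_0=\frac12\sum_jI(X;L^j|b^{\bar j}L^{\bar j}c^jU)\le\log M-\frac12\sum_jD_j .
$$
Next, $c^j$ is a function of $X$, and $b^j$ is a function of $(X,L^j)$. Hence
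$$
\begin{aligned}
I_0&\ge\frac12\sum_jI(X;b^jL^j|U)\ge\frac12\sum_jI(X;b^jL^j|c^jU)\\
&=\log M+\frac12\sum_j(H_j-D_j).
\end{aligned}
$$

Comparison with (15) yields $D_1\le2\eta$ and $H_1\le5\eta$. Letting $\eta\to0$, Proposition 7 gives $\omega^{\mathcal A}(G)=1$, contrary to the assumption. So the hypothesis of Theorem 2 holds. Since $\sigma_W=\sigma_T$, both conclusions follow. ∎

### 5.2 Achievability

*Proof of Theorem 6(ii).* **Exact conversion.** Let $\{P_v\}$ be a perfect strategy. Within each constraint the projectors $P_v$ are mutually orthogonal. The parties share one maximally entangled state for each of the two symbols. In dimension one no entanglement is needed.

Given $(u,c)$, the sender jointly measures the transposes of $P_v$ for $v\in u$. She obtains an allowed assignment $\alpha$ and transmits $(u,\alpha,c)$. If the receiver gets the list $L=(v,u_0,u_1)$ of this symbol, he measures $P_v$ and learns $\alpha_v$ with certainty. He also holds one of $b$ and $c$, so the relation $b=\alpha_v\oplus c$ gives him both. He then reads off $u=u_b$.

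He thus recovers $c^1,c^2,u^j$ in all cases, and $u^{\bar j}$ when $\theta=1$. This is exactly one use of $T_G$.

**Second order.** It remains to convert $T_G^{\times n}$ into $T_G^{\times m}$ with shared randomness, where $m=n+k$, $k=\lfloor d\sqrt n/C\rfloor$ and $0<d<d^{\rm NS}_\varepsilon$. We use random placement, as in the packet erasure example of [3].

Let $l$ be the least integer with
$$
lC\ge(k+l)\log4M+n^{1/3}.
$$
Then $l=O(\sqrt n)$ and
$$
\tfrac12(k+l)\log M=d\sqrt n+o(\sqrt n). \tag{16}
$$
Using shared randomness, choose a uniform set of $k+l$ target positions, and a uniform index $j$ for each of them. Send the values $(c^1,c^2,u^j)$ of these positions with a channel code over $l$ uses of $T_G$. The maximal decoding error tends to zero because $n^{1/3}/\sqrt l\to\infty$ [4]. The receiver outputs these positions with flag zero. The other $n-l$ positions are sent directly.

Given its size, the set of positions with flag one is uniform, as it is for $T_G^{\times m}$. Up to $o(1)$, the error is therefore the total variation distance between $\mathrm{Bin}(n-l,\frac12)$ and $\mathrm{Bin}(n+k,\frac12)$. By (16) and the local central limit theorem, this tends to $2\Phi(d/\log M)-1$. By (11) the limit is below $\varepsilon$. Hence $\underline d^{\mathcal A}_\varepsilon\ge d^{\rm NS}_\varepsilon$. The reverse bound holds because every $\mathcal A$-protocol is non-signaling. ∎

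### 5.3 Separation and uncomputability

**Corollary 8.** *There are classical channels $W,T$ and a constant $\gamma>0$ with the following properties. With two ebits per use, $W^{\times n}$ converts exactly into $T^{\times n}$. For every $\varepsilon\in(0,1)$, $\overline d^{\rm SR}_\varepsilon<d^{\rm EA}_\varepsilon$. For every sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon)$,*
$$
m^{\rm SR}(n,\varepsilon)\le n-\gamma\sqrt{n\log(1/\varepsilon)} .
$$

*Proof.* Apply Theorem 6 to the magic square game. ∎

**Corollary 9.** *Fix a rational $\varepsilon\in(0,1)$, and consider pairs of two-level channels with rational entries. No algorithm, given such a pair and a rational $\eta>0$, always returns a number within $\eta$ of the interval $[\underline d^{\rm EA}_\varepsilon,\overline d^{\rm EA}_\varepsilon]$. It is also undecidable whether $\overline d^{\rm EA}_\varepsilon=d^{\rm NS}_\varepsilon$.*

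*Proof.* Given a Turing machine, construct the game of [15] and then the channels of Theorem 6. If the machine halts, the interval is the single point $d^{\rm NS}_\varepsilon$. Otherwise the interval lies strictly below that point. This proves the second claim.

For the first, note that (11) is computable. Run the supposed algorithm with $\eta=1,\frac12,\frac14,\dots$, and stop once its output is certified to be below $d^{\rm NS}_\varepsilon-\eta$. This procedure stops exactly when the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. ∎

## 6 Conclusion

For classical channel interconversion, the capacity and the strong converse exponent do not depend on the form of assistance. The second-order term does. Entanglement can attain the non-signaling coefficient where shared randomness cannot, and it can also fall short of that coefficient. Which case occurs is undecidable. In particular, the Gaussian formula of [3] has no computable counterpart for entanglement that is valid for all channel pairs.

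Our converse proves strict inequalities and does not determine the coefficients in the separated cases. The exact EA coefficient for converting an erasure channel into a binary symmetric channel remains open, as does whether it exceeds the SR coefficient. It would also be interesting to extend Theorem 2 beyond two-level channels and to the purified distance.

## Appendix A. Proof of Lemma 4

Put
$$
A_n=\frac{a_N-nC(W)}{\sqrt n},\qquad\hat A_n=\frac{\imath(S,Z)-nC(W)}{\sqrt n},
$$
so that $\Delta=A_n-\hat A_n$. Condition on the flags. As in (6), the output law satisfies $\Pr[Z=z|S=s]\le e^{a_N}P_0(z)$ for a distribution $P_0$ that does not depend on $s$. Since $\mathbb E_Se^{\imath(S,z)}=1$, Markov's inequality gives
$$
\Pr[\imath(S,Z)>a_N+w]\le e^{-w}.
$$

Pass to a subsequence on which $(A_n,\hat A_n)$ converges in law on $\mathbb R\times[-\infty,\infty]$, with limit $(A,\hat A)$. The preceding bound, the central limit theorem and lower semicontinuity of total variation give
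$$
A\sim\mathcal N(0,\sigma_W^2),\qquad\hat A\le A\ \text{ a.s.},\qquad
\mathrm{TV}\big(\operatorname{law}\hat A,\,\nu\big)\le\varepsilon, \tag{17}
$$
where $\nu=\mathcal N(d,\sigma_T^2)$.

It suffices to find $t>0$ and two bounded intervals with the following properties. All distances between a point of one and a point of the other lie in $[t,3t]$, and each interval $\mathcal I$ satisfies
$$
\mathbb E\big[\min(A-\hat A,h)\,\big|\,A\in\mathcal I\big]<\delta t. \tag{18}
$$
Indeed, weak convergence then gives the same bound for $\min(|\Delta|,h)$ conditioned on $A_n\in\mathcal I$, for large $n$. By averaging, each interval contains the value of $A_n$ at some integer $N_i$ that satisfies (5).

**Case (a).** The expression in (1) vanishes at $\pm\infty$, so its positive supremum is attained at a finite $\xi$. At this point the two Gaussian densities have a common value $p>0$. By (17),
$$
\varepsilon\ge\Pr[\hat A\le\xi]-\nu\big((-\infty,\xi]\big)\ge\Pr[A\le\xi]-\nu\big((-\infty,\xi]\big)=\varepsilon .
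$$
Equality has two consequences. First, $A>\xi$ implies $\hat A>\xi$ almost surely. Second, the event $\{\hat A\le\xi\}$ uses up the whole total variation bound, so the law of $\hat A$ is dominated by $\nu$ on $(\xi,\infty)$.

For small $x>0$, the event $\mathcal E=\{\xi<A\le\xi+x\}$ has probability $px+O(x^2)$. On this event $\hat A$ lies in $(\xi,\xi+x]$, where its density is at most $p+O(x)$. Therefore
$$
\mathbb E[(\hat A-\xi)\mathbf 1_{\mathcal E}]\ge\frac{\Pr[\mathcal E]^2}{2(p+O(x))}=\frac{px^2}2+O(x^3).
$$
Also $\mathbb E[(A-\xi)\mathbf 1_{\mathcal E}]=px^2/2+O(x^3)$. Hence $\mathbb E[(A-\hat A)\mathbf 1_{\mathcal E}]=O(x^3)$.

Take $x=3t$ and the intervals $(\xi,\xi+t]$ and $(\xi+2t,\xi+3t]$. Each has probability $pt+O(t^2)$, so the left side of (18) is $O(t^2)$. A small enough $t$ gives (18).

**Case (b).** Write $\sigma=\sigma_W=\sigma_T$ and take $t=\sigma\sqrt{\log(1/\varepsilon)}$, so that $|d|=\delta t/2$. Use the intervals $(-x-1,-x]$ for $x=0$ and $x=t+1$. For $t\ge1$ their distances lie in $[t,3t]$. Their probabilities satisfy
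$$
p_x\ge\frac{e^{-(x+1)^2/2\sigma^2}}{\sigma\sqrt{2\pi}}\ge\varepsilon^{1/2+o(1)}\qquad(\varepsilon\to0).
$$

By (17), we can couple $\hat A$ with a variable $\Xi\sim\mathcal N(0,\sigma^2)$ so that $\hat A=d-\Xi$ except with probability $\varepsilon$. When this equality holds and $A\le-x$,
$$
A-\hat A\le|d|+1+(\Xi-x-1)_+ .
$$
Moreover, $\mathbb E(\Xi-x-1)_+\le\sigma e^{-(x+1)^2/2\sigma^2}/\sqrt{2\pi}\le\sigma^2p_x$. The left side of (18) is therefore at most
$$
|d|+1+\sigma^2+\frac{h\varepsilon}{p_x}=\frac{\delta t}2+O(1).
$$
This is below $\delta t$ once $\varepsilon$ is small enough. ∎

## Appendix B. Proof of Lemma 5

Let $\rho$ be the state of $SRF$. Put $\rho_r=\sum_sP(s|r)\rho_s$ and
$$
\bar\rho=\sum_{s,r}P(s,r)\,|s,r\rangle\langle s,r|\otimes\rho_r .
$$
Then $I(S;F|R)=D(\rho\|\bar\rho)$. Define $\rho'$ and $\bar\rho'$ in the same way for $F'$. One channel maps $(\rho',\bar\rho')$ to $(\rho,\bar\rho)$. So in Proposition 1(i), each term of the integrand is at least as large for the primed pair. It follows that
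$$
I(S;F'|R)-I(S;F|R)\ge\int_{u_1}^{u_2}\Big(E_{e^u}(\rho'\|\bar\rho')-E_{e^u}(\rho\|\bar\rho)\Big)\,du. \tag{19}
$$

**The first term.** Measure $Z'$ and test whether $\imath(S,Z')-\jmath(R,Z')>u+w$. Under $\bar\rho'$, the variables $S$ and $Z'$ are independent given $R$. Since $\sum_sP(s|r)T(z|s)=P(z|r)$, Markov's inequality shows that the test accepts $\bar\rho'$ with probability at most $e^{-u-w}$. Thus
$$
E_{e^u}(\rho'\|\bar\rho')\ge\Pr[\imath(S,Z')-\jmath(R,Z')>u+w]-e^{-w}. \tag{20}
$$

**The second term.** Put $g=e^{a-u+w}$ and $G_r=\rho_r(\rho_r+g\tau)^{-1}$, with the inverse taken on the support. Then
$$
g\,G_r\tau G_r^\dagger\le\rho_r(\rho_r+g\tau)^{-1}\rho_r\le\rho_r .
$$
Let $G$ apply $G_r$ controlled on $R$. The assumption $\rho_s\le e^a\tau$ gives
$$
G\rho G^\dagger\le e^{u-w}\bar\rho. \tag{21}
$$

Completing the square shows that $G_r$ minimizes, over all operators $O$, the quantity
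$$
\operatorname{Tr}(1-O)\rho_r(1-O)^\dagger+g\operatorname{Tr}O\tau O^\dagger .
$$
Compare it with the effect $0\le O_r\le1$ of the event $\jmath(r,Z)\ge a-u+2w$. Since $\mathbb E_Re^{\jmath(R,z)}=1$, we have $g\,\mathbb E_R\operatorname{Tr}O_R\tau\le e^{-w}$. Using $O_r^2\le O_r$ and $(1-O_r)^2\le1-O_r$, we get
$$
\operatorname{Tr}(1-G)\rho(1-G)^\dagger\le p+e^{-w},\qquad p:=\Pr[a-\jmath(R,Z)>u-2w]. \tag{22}
$$

Let $\Pi$ project onto the positive part of $\rho-e^u\bar\rho$, so that $\operatorname{Tr}\Pi\bar\rho\le e^{-u}$. Apply the triangle inequality for the Hilbert–Schmidt norm to
$$
\Pi\sqrt\rho=\Pi G\sqrt\rho+\Pi(1-G)\sqrt\rho .
$$
By (21) and (22),
$$
E_{e^u}(\rho\|\bar\rho)\le\operatorname{Tr}\Pi\rho\le\Big(e^{-w/2}+\sqrt{p+e^{-w}}\Big)^2\le p+5e^{-w/2}. \tag{23}
$$
Inserting (20) and (23) into (19) proves the lemma. ∎
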